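# Sharp Conditions for Deterministic Moment Approximations in Correlated Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hoydis, Debbah and Kobayashi gave deterministic approximations of the moments of a random Gram matrix whose $K$ independent columns have different covariance matrices. Their convergence theorem assumes a fixed number of distinct correlation matrices, bounded norms, proportional dimensions and eight finite moments. We determine the range of validity of these approximations in three respects. For arbitrary correlation matrices and dimensions satisfying a Lyapunov condition, the relative error in the $n$th moment vanishes in probability if and only if a Lindeberg condition holds. For bounded norms, proportional dimensions and non-vanishing received power, almost sure convergence holds if and only if the fading coefficients have a finite moment of order $4n/(n+1)$. In the latter regime, for a class of symmetric fading laws containing the Gaussian and the bounded ones, the order may grow as $n=o(\sqrt K)$ if the covariance matrices commute or take a fixed number of values. This range is optimal.

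## I. Introduction

Receivers with many antennas often replace a matrix inverse by a matrix polynomial [2]. The coefficients of this polynomial can be computed from the channel statistics alone, provided that the moments of the channel are close to deterministic values. This paper asks when this is the case.

Let $H=[h_1\cdots h_K]\in\mathbb C^{N\times K}$ be a channel matrix with columns
$$h_j=\frac1{\sqrt K}R_jw_j,\qquad j=1,\dots,K. \tag{1}$$
The matrices $R_j\in\mathbb C^{N\times N}$ are deterministic and not all zero. The entries $w_{ij}$ of the vectors $w_j$ are i.i.d. copies of a complex random variable $w$ with $\mathbb Ew=0$ and $\mathbb E|w|^2=1$. The law of $w$ does not depend on the dimensions. Three instances of (1) are discussed in [1].

*Distributed antennas:* Each $R_j$ is diagonal and contains the path gains of transmitter $j$. Its norm is large if the transmitter is close to an antenna.

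*Large arrays:* Each transmitter has its own angular spectrum. The matrices $R_jR_j^*$ are then typically all different and do not commute.

*Multiple access with Kronecker correlation:* Each $R_j$ is a scalar multiple of one of a few matrices.

Put $B=HH^*$ and $\mu_n=\frac1N\operatorname{tr}B^n$. The optimal polynomial detector of rank $L$ depends on $\mu_1,\dots,\mu_{2L}$. Starting from the resolvent approximation of [3], the authors of [1] computed deterministic numbers $\overline\mu_n$ and proved that $\mu_n-\overline\mu_n\to0$ almost surely (a.s.) for fixed $n$, under the assumptions recalled in Theorem 1.

Weak convergence of the spectrum is now known under milder assumptions [4]–[6], but it does not control moments. The absence of outlying eigenvalues does. It was proved for bounded $R_j$, with further regularity conditions, in [7] for Gaussian entries and in [8] for entries with $4+\varepsilon$ moments.

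The closest results are due to Bandeira, Boedihardjo and van Handel [9], who compare Gaussian moments with those of a free model, and to Brailovskaya and van Handel [10], who compare non-Gaussian with Gaussian moments. The error in [9, Theorem 2.7] involves spectral norms, so that one strong link can make it uninformative. For bounded $R_j$ and proportional dimensions, it gives a vanishing relative error for $n=o(K^{1/7})$. The comparison in [10] does so for bounded entries and $n=o(K^{1/6})$. Higher orders are classical for homogeneous models with symmetric entries [11], [12].

Our approach needs no bound on the largest eigenvalue and has two main ingredients. First, we adapt the interpolation method of [9], which builds on Tropp's analysis of crossings [13], so that only Schatten norms appear. Together with truncation arguments, this leads to necessary and sufficient conditions. Second, we exchange whole columns, in the manner of Lindeberg, and control the error to all orders by generating functions with nonnegative coefficients. For symmetric laws with exponential tails, this extends the Gaussian comparison from $n=o(K^{1/6})$ to $n=o(\sqrt K)$.

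Section II recalls what is needed from earlier work. Section III states the results, Section IV illustrates them, and Section V concludes.

## II. Related Results

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_p$ for the unnormalized Schatten norm, and $e_i$ for the standard basis vectors. Let
$$S_j=\tfrac1KR_jR_j^*,\qquad a_{ij}=\tfrac1{\sqrt K}R_je_i .$$

**Definition 1 (Bounded regime).** A sequence of systems is in the *bounded regime* if $K\to\infty$, $N=N(K)$, $0<\liminf K/N\le\limsup K/N<\infty$, and $\max_j\|R_j\|$ stays bounded.

**Definition 2 (Deterministic moments).** Let $\overline B(z)=\sum_{n\ge0}\overline B_nz^n$ be the formal power series solving
$$\overline B(z)=\Big(I_N-z\sum_{j=1}^K\frac{S_j}{1-z\operatorname{tr}S_j\overline B(z)}\Big)^{-1},$$
and let $\overline\mu_n=\frac1N\operatorname{tr}\overline B_n$.

In the notation of [1, Theorem 2], $\overline B_n=(-1)^nT_n/n!$. The number $\overline\mu_1=\frac1N\sum_j\operatorname{tr}S_j$ is the mean received power per antenna.

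**Theorem 1 ([1, Theorem 3]).** *In the bounded regime, let the $R_j$ take values in a set of fixed cardinality and let $\mathbb E|w|^8<\infty$. For fixed $n$ and deterministic $D\succeq0$ of bounded norm, $\frac1N\operatorname{tr}D(B^n-\overline B_n)\to0$ a.s.*

**Theorem 2 ([10, Sections 2.2.2 and 2.3.1], [14]).** *Let $X=\sum_\alpha Z_\alpha$ be a finite sum of independent centered random matrices. Let $G$ be the centered Gaussian matrix whose real and imaginary parts have the same covariances as those of $X$. For $p=2n$,*
$$\Big|(\mathbb E\|X\|_p^p)^{1/p}-(\mathbb E\|G\|_p^p)^{1/p}\Big|\le C_n\Big(\sum_\alpha\mathbb E\|Z_\alpha\|_p^p\Big)^{1/p}, \tag{2}$$
$$\mathbb E\|X\|_p^p\le C_n\Big(\operatorname{tr}(\mathbb EXX^*)^n+\operatorname{tr}(\mathbb EX^*X)^n+\sum_\alpha\mathbb E\|Z_\alpha\|_p^p\Big), \tag{3}$$
*where $C_n$ depends only on $n$.*

These are the moment universality and Rosenthal inequalities, applied to the Hermitian dilation of $X$.

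## III. Asymptotic Moments

All proofs are in the appendix. Define
$$Q_n=\operatorname{tr}\Big(\sum_jS_j\Big)^n+\sum_j(\operatorname{tr}S_j)^n,\qquad J_n=\sum_j\operatorname{tr}S_j^n,$$
and the Lyapunov and Lindeberg ratios
$$\rho_n=\frac{J_n}{Q_n},\qquad \lambda_n=\sum_{i,j}\mathbb E\min\Big(1,\frac{|w|^{2n}\|a_{ij}\|^{2n}}{Q_n}\Big).$$

**Theorem 3.** *Fix $n\ge2$ and consider an arbitrary sequence of systems (1).*

*(i) Suppose that $\rho_n\to0$. Then $\mu_n/\overline\mu_n\to1$ in probability if and only if $\lambda_n\to0$. In that case, for all deterministic $D$ of bounded norm,*
$$\frac{\operatorname{tr}D(B^n-\overline B_n)}{N\overline\mu_n}\to0\quad\text{in probability.}$$

*(ii) Suppose that $\rho_n\not\to0$. Then there are a bounded law of $w$ and unitary matrices $U_j$ such that, with $R_jU_j$ in place of $R_j$, the ratio $\mu_n/\overline\mu_n$ does not tend to one in probability.*

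*Remark III.1.* We have $\lambda_n\le\rho_n\mathbb E|w|^{2n}$. For given covariance matrices $S_j$, the condition $\rho_n\to0$ is therefore necessary and sufficient for the approximation to hold for all bounded laws and all factorizations of the $S_j$. We do not claim that it is necessary for each individual law.

In the bounded regime, almost sure convergence can be characterized as well.

**Theorem 4.** *Fix $n\ge1$. Consider the bounded regime with otherwise arbitrary $R_j$, and let the $w_{ij}$ be taken from one infinite i.i.d. array. If*
$$\mathbb E|w|^{4n/(n+1)}<\infty, \tag{4}$$
*then $\frac1N\operatorname{tr}D(B^n-\overline B_n)\to0$ a.s. for all deterministic $D$ of bounded norm. Conversely, if $\liminf\overline\mu_1>0$ and $\mu_n-\overline\mu_n\to0$ a.s., then (4) holds.*

*Remark III.2.* The exponent in (4) is always less than four. All moments can thus converge although $\mathbb E|w|^4=\infty$, in which case $\|B\|$ is a.s. unbounded even for $R_j=I_N$ [15].

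We finally let $n$ grow with $K$.

**Definition 3.** The law of $w$ is *regular* if $w$ and $-w$ have the same law, $\mathbb Ee^{c|w|}<\infty$ for some $c>0$, and
$$\operatorname{Var}f(w)\le C_w\mathbb E|\nabla f(w)|^2\quad\text{for all smooth convex }f:\mathbb C\to\mathbb R. \tag{5}$$
A system is *$\tau$-structured* if one of the following holds:

- the matrices $R_jR_j^*$ commute and have norm at most $\tau$;
- $R_jR_j^*=\sum_mc_{jm}\Psi_m$ for finitely many matrices $\Psi_m$, with $|c_{jm}|\le1$ and $\sum_m\|\Psi_m\|\le\tau$.

Gaussian laws satisfy (5). So do all bounded laws, because $\operatorname{Var}f(w)=\mathbb E(f(w)-f(w'))_+^2$ for an independent copy $w'$, and $f(w)-f(w')\le|\nabla f(w)||w-w'|$. The systems of Theorem 1 are $\tau$-structured with $\tau$ fixed.

**Theorem 5.** *Consider the bounded regime with $\liminf\overline\mu_1>0$ and a regular law, and let $\Delta_n=(\mathbb E|\mu_n/\overline\mu_n-1|^2)^{1/2}$. The following bounds hold for all large $K$, with $c,C>0$ independent of $n$ and $K$.*

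*(i) If the systems are $\tau$-structured with $\tau$ fixed, then $\Delta_n\le Cn/\sqrt K$ for $2\le n\le c\sqrt K$.*

*(ii) In general, $\Delta_n\le C(n/\sqrt K+n^4/K)$ for $2\le n\le cK^{1/4}$.*

*The range $n=o(\sqrt K)$ given by (i) is optimal. There is a Gaussian model as in (i) for which, whenever $\liminf n/\sqrt K>0$, no deterministic sequence $b_K$ satisfies $\mu_n/b_K\to1$ in probability.*

*Remark III.3.* For Gaussian entries, part (ii) can also be extracted from the differential inequality in the proof of [9, Theorem 2.7]. We have not been able to decide whether (i) holds without the structural assumption.

## IV. Examples

*Large arrays:* Since $\operatorname{tr}S_j^n\le\|S_j\|^{n-1}\operatorname{tr}S_j$, we have
$$\rho_n\le\max_j\big(\|S_j\|/\operatorname{tr}S_j\big)^{n-1}.$$
The simulations of [1] use Rayleigh fading and take $[R_jR_j^*]_{kl}$ to be the average of $e^{4\pi\mathrm i(k-l)\cos x}$ over a subinterval of $[-\pi,\pi]$ containing zero. Suppose that the lengths of these intervals are bounded below. The entries are $O((1+|k-l|)^{-1/2})$ by van der Corput's lemma, so $\|R_jR_j^*\|=O(\sqrt N)$. Testing against the all-ones vector shows that this order is attained. Theorem 1 therefore does not cover the model. However, $\operatorname{tr}R_jR_j^*=N$, so Theorem 3 applies as $N\to\infty$, for any $K$.

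*Distributed antennas:* Let $N=K$, $R_1=\sqrt Ke_1e_1^*$, and $R_j=I_N$ for $j\ge2$. The single strong link prevents the error term of [9, Theorem 2.7] from vanishing, whereas $\rho_n=O(1/K)$.

*Polynomial detectors:* In the setting of Theorem 4 with $\liminf\overline\mu_1>0$, the moments used by the detector of rank $L$ are all approximated a.s. exactly when $\mathbb E|w|^{8L/(2L+1)}<\infty$.

## V. Conclusion

Under a Lyapunov condition on the covariance matrices, the accuracy of the deterministic moments of [1] is decided by a Lindeberg condition. In the bounded regime with non-vanishing power, the almost sure threshold is a moment of order $4n/(n+1)$. If in addition the system is structured and the law is regular, the approximation remains valid in the optimal range $n=o(\sqrt K)$. The optimal range for general non-commuting covariance matrices remains open.

## Appendix

Throughout, $p=2n$, $F=\operatorname{tr}B^n=\|H\|_p^p$, $M_n=N\overline\mu_n$ and $\nu=\max_j\|S_j\|$. For an array $x=(x_{ij})$, let $H[x]=\sum_{i,j}x_{ij}a_{ij}e_j^*$, so that $H=H[w]$. We will use the elementary bounds
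$$\sum_{i,j}\|a_{ij}\|^p\le J_n,\qquad\sum_j\|S_j\|^n\le J_n\le Q_n,\qquad\|H[x]\|_p^2\le\nu\sum_{i,j}|x_{ij}|^2. \tag{6}$$
If the $x_{ij}$ are independent and centered with variances at most $\varepsilon^2$, then (3) gives
$$\mathbb E\|H[x]\|_p^p\le C_n\Big(\varepsilon^pQ_n+\sum_{i,j}\mathbb E|x_{ij}|^p\|a_{ij}\|^p\Big). \tag{7}$$

*Enlarged systems.* Fix a system. Let $H_d$ be the $Nd\times Kd$ matrix with independent circular Gaussian columns, among which each covariance $S_j\otimes I_d/d$ occurs $d$ times. Put $B_d=H_dH_d^*$. The quantity $Q_n$ of this system is $dQ_n$. Theorem 1 applies as $d\to\infty$, and $(d^{-1}\operatorname{tr}B_d^n)^2\le Nd^{-1}\operatorname{tr}B_d^{2n}$ has bounded mean by (7). By uniform integrability,
$$\operatorname{tr}D\overline B_n=\lim_{d\to\infty}d^{-1}\mathbb E\operatorname{tr}(D\otimes I_d)B_d^n. \tag{8}$$
Jensen's inequality for $H_dH_d^*$ and $H_d^*H_d$, together with (7), now yields
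$$Q_n/2\le M_n\le C_nQ_n,\qquad M_n\ge N\overline\mu_1^{\,n}. \tag{9}$$

*Reduction to $D=I_N$.* By linearity, assume $D\succeq0$. Replace $R_j$ by $(I+xD)^{1/2}R_j$ with $x\ge0$. Then $F$ becomes $\operatorname{tr}((I+xD)B)^n$. By (8), $F-M_n$ becomes a polynomial in $x$ of degree at most $n$ with linear coefficient $n\operatorname{tr}D(B^n-\overline B_n)$. This coefficient is a fixed linear combination of the values at $x=0,\dots,n$. For these $x$, the quantities $Q_n$, $J_n$, $\|a_{ij}\|$ and $\|R_j\|$ change by factors bounded above and below. It thus suffices to prove Theorems 3 and 4 for $D=I_N$.

**Lemma 1.** *Let $w$ be circular Gaussian and $n\ge2$. Then $|(\mathbb EF)^{2/n}-M_n^{2/n}|\le3n^3\omega$, where*
$$\omega=\max\Big\{\Big\|\sum_jS_j^2\Big\|_{n/2},\Big(\sum_j(\operatorname{tr}S_j^2)^{n/2}\Big)^{2/n}\Big\}\le Q_n^{2/n}\rho_n^{1/(n-1)}. \tag{10}$$
*For a $\tau$-structured system, one may instead take $\omega=N^{2/n}\tau^2/K^2$.*

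*Proof.* We first check the inequality in (10), by a Hölder argument as in [14]. For a unit vector $x$, Hölder's inequality for the spectral measures gives
$$\sum_jx^*S_j^2x\le\Big(\sum_jx^*S_jx\Big)^{\frac{n-2}{n-1}}\Big(\sum_jx^*S_j^nx\Big)^{\frac1{n-1}}.$$
Raise this to the power $n/2$, sum over an eigenbasis of $\sum_jS_j^2$, and apply Hölder's inequality again. The result is at most $Q_n^{(n-2)/(2n-2)}J_n^{n/(2n-2)}$. The second term in (10) is treated likewise, starting from $\operatorname{tr}S_j^2\le(\operatorname{tr}S_j)^{\frac{n-2}{n-1}}(\operatorname{tr}S_j^n)^{\frac1{n-1}}$.

*Step 1: Interpolation.* Let $\Gamma=\operatorname{diag}(1,-1)$ and $t\in[0,1]$. Replace each column of $H_d$, of covariance $S$ say, by two independent circular Gaussian columns of covariances $S\otimes(I_2\pm t\Gamma)/2$. Within this proof, $H$ denotes the resulting matrix and $B=HH^*$. Let $C_\alpha$ be the covariance of column $\alpha$, $X_\alpha=dC_\alpha/dt$, and $\varphi(t)=\mathbb E\operatorname{tr}B^n$. With $m_d=d^{-1}\mathbb E\operatorname{tr}B_d^n$, we have $\varphi(1)=2d\,m_d$ and $\varphi(0)=2d\,m_{2d}$.

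Let $\overline\partial_\alpha$ be the Wirtinger gradient with respect to $\overline h_\alpha$. Then $\overline\partial_\alpha\operatorname{tr}B^n=nB^{n-1}h_\alpha$. Differentiating this in $h_\alpha$ and using Gaussian integration by parts gives
$$\varphi'(t)=n\sum_\alpha\sum_{a+b=n-1}\mathbb E\big[[(H^*H)^a]_{\alpha\alpha}\operatorname{tr}X_\alpha B^b\big].$$
Exchanging the two coordinates of the last tensor factor preserves the law of $B$ and changes the sign of $X_\alpha$. Hence $\mathbb E\operatorname{tr}X_\alpha B^b=0$, and each term above is a covariance.

For real polynomials $f,g$, the Gaussian covariance identity reads
$$\operatorname{Cov}(f,g)=2\operatorname{Re}\int_0^1\sum_\beta\mathbb E\big[\overline\partial_\beta g(H')^*C_\beta\,\overline\partial_\beta f(H)\big]d\theta,$$
where $H'=\theta H+\sqrt{1-\theta^2}H''$ and $H''$ is an independent copy of $H$. The relevant gradients are
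$$\overline\partial_\beta[(H^*H)^a]_{\alpha\alpha}=\sum_{k_1+k_2=a-1}[(H^*H)^{k_1}]_{\alpha\beta}B^{k_2}h_\alpha,\qquad
\overline\partial_\beta\operatorname{tr}X_\alpha B^b=\sum_{k_3+k_4=b-1}B^{k_3}X_\alpha B^{k_4}h_\beta .$$
Thus $\varphi'=0$ for $n=2$. For $n\ge3$,
$$|\varphi'|\le2n\binom n3\sup|\mathbb E\Lambda|,\qquad\Lambda=\sum_{\alpha,\beta}V_{\alpha\beta}(We_\beta)^*X_\alpha ZC_\beta Ue_\alpha. \tag{11}$$
Here $V=(H^*H)^{k_1}$, $U=B^{k_2}H$, $Z=B'^{k_3}$, $W=B'^{k_4}H'$ and $B'=H'H'^*$. The supremum is over $\theta$ and $k_1+\dots+k_4=n-3$. We claim that
$$|\mathbb E\Lambda|\le\omega_d\,\varphi^{1-2/n},\qquad\omega_d=\tfrac2d(2d)^{2/n}\omega. \tag{12}$$
Integrating (11) then gives $|m_d^{2/n}-m_{2d}^{2/n}|\le4n^3\omega/(3d)$. Summing over $d=1,2,4,\dots$ and using (8) proves the lemma.

*Step 2: Proof of (12) in general.* If column $\alpha$ originates from $S_j$, both $X_\alpha^2$ and $C_\alpha^2$ are dominated by $P_\alpha=S_j^2\otimes I_{2d}/d^2$. The matrices $P=\sum_\alpha P_\alpha$ and $\Pi=\operatorname{diag}(\operatorname{tr}P_\alpha)$ have Schatten $n/2$-norm at most $\omega_d$. Write $\langle x\rangle^2=x^*Px$ for vectors indexed by rows, and $\langle x\rangle^2=x^*\Pi x$ for vectors indexed by columns.

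Regard $\Lambda$ as a multilinear form in arbitrary matrices $V,U,Z,W^*$. Suppose that one of $V,U,Z,W$ equals $xy^*$ and that the other three are contractions. The $(\alpha,\beta)$ term of $\Lambda$ is then bounded in modulus by
$$\begin{array}{ll}
|x^*X_\alpha We_\beta|\cdot|y^*C_\beta Ue_\alpha|&\text{if }Z=xy^*,\\
(|x_\alpha|\,\|X_\alpha We_\beta\|)\cdot(|y_\beta|\,\|C_\beta Ue_\alpha\|)&\text{if }V=xy^*,\\
(|V_{\alpha\beta}|\,\|C_\beta x\|)\cdot(|y_\alpha|\,\|X_\alpha We_\beta\|)&\text{if }U=xy^*,\\
(|V_{\alpha\beta}|\,\|X_\alpha x\|)\cdot(|y_\beta|\,\|C_\beta Ue_\alpha\|)&\text{if }W=xy^*.
\end{array}$$
In each line, the squares of the first factor sum over $(\alpha,\beta)$ to at most $\langle x\rangle^2$, and those of the second to at most $\langle y\rangle^2$. Hence $|\Lambda|\le\langle x\rangle\langle y\rangle$.

Every orthonormal family satisfies $\sum_k\langle x_k\rangle^n\le\omega_d^{n/2}$. By the singular value decomposition and Hölder's inequality, $\Lambda$ has norm at most $\omega_d$ when any one argument carries the Schatten $n/(n-2)$-norm and the others carry the spectral norm. Multilinear complex interpolation [16, Section 4.4] gives
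$$|\Lambda|\le\omega_d\|V\|_{p_1}\|U\|_{p_2}\|Z\|_{p_3}\|W\|_{p_4}\quad\text{whenever}\quad\sum_i1/p_i=1-2/n.$$
Choose $1/p_i$ as the degree of the corresponding matrix in $H$ or $H'$, divided by $2n$. The degrees add up to $2n-4$, and $H'$ has the law of $H$. Hölder's inequality for the expectation gives (12).

*Step 3: Proof of (12) for structured systems.* In the second case of Definition 3, the $X_\alpha$ are combinations of fixed matrices $X^{(m)}$, with coefficients of modulus at most one and $\sum_m\|X^{(m)}\|\le\tau/(dK)$. The same holds for the $C_\beta$, with matrices $C^{(l)}$. Therefore
$$\Lambda=\sum_{m,l}\operatorname{tr}\big(D_mVD'_lW^*X^{(m)}ZC^{(l)}U\big)$$
with diagonal contractions $D_m,D'_l$.

In the commuting case, we may assume that all $S_j$ are diagonal. Wick's formula gives $\mathbb E[V_{\alpha\beta}\overline{W_{i\beta}}Z_{il}U_{l\alpha}]\ge0$ for all indices, so that
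$$|\mathbb E\Lambda|\le\frac{\tau^2}{d^2K^2}\,\mathbb E\operatorname{tr}VW^*ZU.$$

In both cases, apply Hölder's inequality with the exponents of Step 2 and the additional factor $\|I_{2dN}\|_{n/2}=(2dN)^{2/n}$. This gives (12). ∎

**Lemma 2.** *Let $w$ be symmetric with $\mathbb Ee^{c|w|}<\infty$ for some $c>0$. Put $y=(\mathbb EF)^{1/n}$, let $y_G$ be the same quantity for circular Gaussian entries, and let $s=(\sum_j\|S_j\|^n)^{1/n}$. There is a constant $C$, depending only on the law of $w$, such that $|y-y_G|\le Cn^2s$. If $y_G\ge Cn^2s$, then $|y-y_G|\le Cns$.*

*Proof.* We first study a single column $h=Aw_j$, where $A=R_j/\sqrt K$ and the entries of $w_j$ follow either of the two laws. Let $S=AA^*$ and fix a matrix $Y\succeq0$. Define
$$q_a=h^*Y^ah,\qquad u(z)=\sum_{a\ge0}q_az^{a+1},\qquad g(z)=\frac1{1-u(z)}=\sum_{k\ge0}g_kz^k .$$
Write $[z^k]$ for the coefficient of $z^k$. The rank-one formulas for determinants and inverses give
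$$\operatorname{tr}(Y+hh^*)^n-\operatorname{tr}Y^n=n[z^n]\log g,\qquad g_k=h^*(Y+hh^*)^{k-1}h\quad(k\ge1). \tag{13}$$
Define $\bar u,\bar g,\bar g_k$ in the same way from $\bar q_a=\mathbb Eq_a=\operatorname{tr}SY^a$. The coefficient $\bar g_k$ is a sum of nonnegative products over the compositions of $k$. Concatenating compositions shows that
$$\bar g_k\bar g_l\le\bar g_{k+l}. \tag{14}$$

*Step 1: Cumulants.* We claim that, for $m\ge2$ and $a=a_1+\dots+a_m$, the joint cumulants satisfy
$$|\kappa(q_{a_1},\dots,q_{a_m})|\le m!(m-1)!\,(C_0\|S\|)^{m-1}\bar q_a, \tag{15}$$
where $C_0$ depends only on the law of $w$.

Let $G_i=A^*Y^{a_i}A$. The Leonov–Shiryaev formula [17] expresses the cumulant as a sum over those partitions of the $2m$ factors $\overline w,w$ which connect the $m$ quadratic forms. By symmetry, only partitions into even blocks contribute. Each contributes a product of cumulants of $(w,\overline w)$, multiplied by a sum of products of entries of the $G_i$ with one free index per block.

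View the blocks as vertices and the $G_i$ as edges. This graph is connected and has even degrees, so it has an Eulerian circuit. Along the circuit, the sum becomes the trace of a product of the $G_i$ or their transposes, with some indices constrained to be equal. Each constraint can be written as $\mathbf 1\{k=l\}=\mathbb E\epsilon_k\epsilon_l$, using a fresh family of random signs. The sum is thus an average of such traces with diagonal sign matrices inserted. By Hölder's inequality, its modulus is at most $\prod_i\|G_i\|_{p_i}$ whenever $\sum_i1/p_i=1$.

Take $p_i=a/a_i$, or $p_i=m$ if $a=0$. For finite $p_i$, Jensen's inequality gives $(x^*Y^{a_i}x)^{p_i}\le\|x\|^{2(p_i-1)}x^*Y^ax$. Let $x=Av$ and sum over an eigenbasis $v$ of $G_i$ to obtain $\|G_i\|_{p_i}^{p_i}\le\|S\|^{p_i-1}\bar q_a$. For $p_i=\infty$, we have $\|G_i\|=\|S\|$. Hence $\prod_i\|G_i\|_{p_i}\le\|S\|^{m-1}\bar q_a$.

By Cauchy's estimates, the cumulants of $(w,\overline w)$ of order $k$ are at most $C^kk!$ in modulus. The sum of $\prod_{\text{blocks}}(\text{size})!$ over all partitions of $2m$ points is at most $4^m(2m)!\le32^mm!(m-1)!$. This proves (15).

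*Step 2: Summation.* Write $f\ll f_1$ if $|[z^k]f|\le[z^k]f_1$ for all $k\le n$. Let $\kappa_m(z)$ be the $m$th cumulant of the series $u(z)$. For $a+m\le n$, the number of $m$-tuples with sum $a$ is at most $(a+1)n^{m-2}/(m-1)!$. Since $\bar g^2\bar u'=\bar g'$, (15) implies
$$\bar g^m\kappa_m\ll m!\,(C_0\|S\|z)^{m-1}n^{m-2}\,\bar g^{m-2}\,z\bar g'. \tag{16}$$

With $\delta=\bar g\,(u-\bar u)$, we have
$$\log g-\log\bar g=\sum_{r\ge1}\delta^r/r,\qquad g-\bar g=\bar g\sum_{r\ge1}\delta^r.$$
Moreover, $\mathbb E\delta^r$ is the sum of $\prod_i\bar g^{m_i}\kappa_{m_i}$ over the partitions of $r$ points into blocks of sizes $m_1,\dots,m_b\ge2$. Fix such a partition and let $\ell=r-b$. By (14), for $k\le n$,
$$\frac nr[z^{n-\ell}]\,\bar g^{r-2b}(z\bar g')^b\le\frac nr\,\bar g_{n-\ell}\,[z^{n-\ell}]\frac{z^b}{(1-z)^r}=\binom nr\bar g_{n-\ell},$$
$$[z^{k-\ell}]\,\bar g^{r-2b+1}(z\bar g')^b\le\bar g_{k-\ell}\,[z^{k-\ell}]\frac{z^b}{(1-z)^{r+1}}=\binom kr\bar g_{k-\ell}.$$
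Both binomial coefficients are at most $n^r/r!$. By (16), the partition contributes at most
$$\frac{\prod_im_i!}{r!}(C_0n^2\|S\|)^\ell\,\bar g_{k-\ell}$$
to $|\mathbb Eg_k-\bar g_k|$, and nothing unless $\ell<k$. The same bound with $k=n$ holds for the logarithm. For fixed $\ell$, the weights $\prod_im_i!/r!$ sum to $\sum_b\binom{\ell-1}{b-1}/b!\le2^\ell$. Setting $\eta=2C_0n^2\|S\|$ and $E_k=\sum_{\ell=1}^{k-1}\eta^\ell\bar g_{k-\ell}$, we conclude that
$$|\mathbb Eg_k-\bar g_k|\le E_k,\qquad\big|n[z^n](\mathbb E\log g-\log\bar g)\big|\le E_n. \tag{17}$$
Now $E_1=0$ and $E_k=\eta(\bar g_{k-1}+E_{k-1})\le\eta(\mathbb Eg_{k-1}+2E_{k-1})$. Iterating gives
$$2E_n\le\sum_{\ell=1}^{n-1}(2\eta)^\ell\,\mathbb Eg_{n-\ell}. \tag{18}$$
This holds for both laws of the column, and hence for every mixture of them.

*Step 3: Exchange of columns.* Independently for each column, use the law of $w$ with probability $t$ and the Gaussian law otherwise. Let $\psi(t)$ be the resulting mean of $F$, and let $y(t)=\psi(t)^{1/n}$. The derivative $\psi'$ is the sum over $j$ of the differences between the means under the two laws of column $j$.

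Condition on $Y=B-h_jh_j^*$. By (13) and (17), the $j$th difference is at most $2E_n$, and $g_k=[(H^*H)^k]_{jj}$. The spectral theorem gives $g_{n-\ell}\le g_n^{1-\ell/n}$. With $C_1=4C_0$, (18) and Hölder's inequality therefore yield
$$|\psi'|\le\sum_{\ell=1}^{n-1}(C_1n^2)^\ell\sum_j\|S_j\|^\ell\big(\mathbb E[(H^*H)^n]_{jj}\big)^{1-\ell/n}\le\psi\sum_{\ell=1}^{n-1}\Big(\frac{C_1n^2s}{y(t)}\Big)^\ell.$$
Thus $|y'(t)|\le2C_1ns$ wherever $y(t)\ge2C_1n^2s$. The function $\max\{y(t),2C_1n^2s\}$ is consequently $2C_1ns$-Lipschitz. Both assertions follow with $C=5C_1$. ∎

**Lemma 3.** *If $w$ satisfies (5) and has moments of all orders, then*
$$\operatorname{Var}F\le4C_wn^2\nu\,(\mathbb EF^2)^{1-1/p}. \tag{19}$$
*If $w$ is bounded and $n\ge2$, then*
$$|(\mathbb EF)^{1/p}-M_n^{1/p}|\le C_{n,w}\,Q_n^{1/p}\rho_n^{1/(4n-4)}. \tag{20}$$
*In particular, for bounded $w$ and fixed $n\ge2$, $\rho_n\to0$ implies $F/M_n\to1$ in $L^2$.*

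*Proof.* The function $F$ is convex in $(w_{ij})$, and
$$|\nabla F|^2=4n^2\sum_jh_j^*B^{n-1}S_jB^{n-1}h_j\le4n^2\nu\operatorname{tr}B^{2n-1}\le4n^2\nu F^{2-1/n}.$$
Tensorization of the variance and (5) give (19).

For (20), use (2) to replace $w$ by the Gaussian variable with the same real covariance matrix. Then use Lemma 2 to pass to the circular Gaussian law. By (6), each step changes $(\mathbb EF)^{1/p}$ by at most $C_{n,w}J_n^{1/p}$. Lemma 1 adds at most $(3n^3\omega)^{1/4}$. Since $\rho_n\le1$ and $p\le4n-4$, (20) follows. The last assertion follows from (9), (19), (20) and $\nu\le J_n^{1/n}$. ∎

We also need three standard facts about sums of random vectors.

(a) Let $X=\sum_\alpha w_\alpha x_\alpha$, with independent copies $w_\alpha$ of $w$ and deterministic vectors $x_\alpha$ in a normed space. If $\|x_\alpha\|^2\le y^2/2$ and $\mathbb P(\|X\|>y)\le1/8$, then
$$\sum_\alpha\mathbb P(|w|\|x_\alpha\|>3y)\le16\,\mathbb P(\|X\|>y).$$
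Indeed, Lévy's inequality [18, Proposition 2.3] gives $\mathbb P(\max_\alpha|w_\alpha-w'_\alpha|\|x_\alpha\|>2y)\le4\mathbb P(\|X\|>y)\le1/2$. By independence, the individual probabilities sum to at most $8\mathbb P(\|X\|>y)$. Finally, $\mathbb P(|w'|\|x_\alpha\|\le y)\ge1/2$.

(b) Consider a sequence of sums of independent, centered, uniformly bounded vectors. If their norms tend to one in probability, then so do all moments of the norms. This follows from symmetrization and the Hoffmann-Jørgensen inequality [18, Proposition 6.8], which give uniform integrability.

(c) If $X,Z$ are random matrices with finite $p$th moments and $\mathbb E[Z\mid X]=0$, then
$$\mathbb E\|X+Z\|_p^p\ge\mathbb E\|X\|_p^p+2^{1-p}\mathbb E\|Z\|_p^p.$$
Indeed, the Clarkson–McCarthy inequality [19] gives $\|X+Z\|_p^p+\|X\|_p^p\ge2\|X+Z/2\|_p^p+2\|Z/2\|_p^p$, and $\mathbb E\|X+Z/2\|_p^p\ge\mathbb E\|X\|_p^p$ by Jensen's inequality.

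**Proof of Theorem 3.** Rescale the $R_j$ so that $M_n=1$. By (9), $Q_n$ is bounded above and below.

(i) Here $J_n\to0$ and $\nu\to0$. Put
$$\chi_{ij}=\mathbf 1\{|w_{ij}|\|a_{ij}\|\le6\},\qquad\pi=\sum_{i,j}\mathbb P(\chi_{ij}=0),\qquad\beta=\sum_{i,j}\mathbb E|w_{ij}\chi_{ij}|^p\|a_{ij}\|^p.$$
The condition $\lambda_n\to0$ is equivalent to $\pi+\beta\to0$. If $F\to1$ in probability, fact (a) with $y=2$ gives $\pi\to0$. We may therefore assume $\pi\to0$ in both directions.

Partition $\mathbb C$ into finitely many Borel cells, and let $\hat w$ be the conditional mean of $w$ given its cell. Let $\zeta=w-\hat w$. The number $\varepsilon^2=\mathbb E|\zeta|^2$ can be made arbitrarily small. The variable $\hat w$ is bounded and centered with variance $1-\varepsilon^2$, so Lemma 3 gives
$$\|H[\hat w]\|_p^p\to(1-\varepsilon^2)^n\quad\text{in }L^2. \tag{21}$$

Let $\mathcal G$ be the $\sigma$-field generated by the cells of all $w_{ij}$. Define $m_{ij}=\mathbb E[\zeta_{ij}\chi_{ij}\mid\mathcal G]$ and $x_{ij}=\zeta_{ij}\chi_{ij}-m_{ij}$. Since $\mathbb E[\zeta_{ij}\mid\mathcal G]=0$, the Cauchy–Schwarz inequality gives
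$$|m_{ij}|^2\le C'\,\mathbb P(\chi_{ij}=0\mid\mathcal G),$$
where $C'$ depends only on the law and the partition. By (6), $\mathbb E\|H[m]\|_p^2\le C'\nu\pi\to0$. With probability at least $1-\pi$, all $\chi_{ij}$ equal one. Hence
$$\|H-H[\hat w+x]\|_p\to0\quad\text{in probability.} \tag{22}$$
The differences $x_{ij}-w_{ij}\chi_{ij}$ are uniformly bounded. Minkowski's inequality, (6) and $J_n\to0$ give
$$\Big(\sum_{i,j}\mathbb E|x_{ij}|^p\|a_{ij}\|^p\Big)^{1/p}=\beta^{1/p}+o(1). \tag{23}$$

Suppose that $\beta\to0$. The $x_{ij}$ are independent and centered with variances at most $\varepsilon^2$. By (7) and (23), $\limsup\mathbb E\|H[x]\|_p^p\le C_n\varepsilon^p$. Combining this with (21) and (22) and letting $\varepsilon\to0$ proves that $F\to1$ in probability.

Conversely, suppose that $F\to1$ in probability. The summands of $H[\hat w+x]$ are independent, centered and bounded by $6+o(1)$. By (22) and fact (b), $\mathbb E\|H[\hat w+x]\|_p^p\to1$. Each $x_{ij}$ is centered conditionally on $\mathcal G$ and the other entries. Add these terms to $H[\hat w]$ one at a time. Fact (c), (21) and (23) yield
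$$1\ge(1-\varepsilon^2)^n+2^{1-p}\limsup\beta .$$
Letting $\varepsilon\to0$ gives $\beta\to0$.

(ii) Pass to a subsequence on which $\rho_n$ is bounded below. Choose $U_j$ so that $R_jU_j$ has orthogonal columns. The new system has the same $S_j$ and satisfies $\sum_{i,j}\|a_{ij}\|^p=J_n$. Let $w$ equal $\pm\delta^{-1/2}$ with probability $\delta/2$ each, and zero otherwise. For a small fixed $\delta$, fact (c) gives $\mathbb EF\ge2^{1-p}\delta^{1-n}J_n\ge2$. The summands of $H$ are uniformly bounded, so fact (b) rules out $F\to1$ in probability. ∎

**Proof of Theorem 4.** Put $\gamma=4n/(n+1)$. In the bounded regime,
$$\nu=O(1/K),\qquad Q_n=O(K),\qquad J_n=O(K^{2-n}),\qquad\overline\mu_n=O(1).$$

*Sufficiency.* Suppose first that $w$ is bounded. Then $\mathbb E\mu_1=\overline\mu_1$, and (20) gives $\mathbb E\mu_n-\overline\mu_n\to0$ for $n\ge2$. By (7), $\mathbb EF^2\le N\mathbb E\operatorname{tr}B^{2n}=O(K^2)$. Thus (19) gives $\operatorname{Var}\mu_n=O(K^{-1-1/n})$, which is summable. The Borel–Cantelli lemma settles this case.

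In general, write $w=\hat w+\zeta$ as in the previous proof. The bounded case applies to $\hat w/\sqrt{1-\varepsilon^2}$. By the triangle inequality, it remains to prove
$$\limsup K^{-1}\|H[\zeta]\|_p^p\le C\varepsilon^2\quad\text{a.s.}, \tag{24}$$
with $C$ independent of $\varepsilon$. For $n=1$, this follows from (6) and the strong law of large numbers. For $n\ge2$, split $\zeta_{ij}=m+x_{ij}+\xi_{ij}$, where
$$m=\mathbb E\,\zeta\mathbf 1\{|\zeta|\le\sqrt K\},\qquad\xi_{ij}=\zeta_{ij}\mathbf 1\{|\zeta_{ij}|>\sqrt K\}.$$
Since $|m|\le K^{-1/2}$, (6) gives $\|H[m]\|_p=O(1)$.

The $x_{ij}$ are centered and bounded by $2\sqrt K$, with variance at most $\varepsilon^2$. By (7),
$$\mathbb E\|H[x]\|_p^p\le C\varepsilon^2(Q_n+K^{n-1}J_n)\le C\varepsilon^2K.$$
The function $x\mapsto\|H[x]\|_p$ is convex and $\sqrt\nu$-Lipschitz, and $\nu K=O(1)$. By Talagrand's inequality [20], it exceeds its mean by $t$ with probability at most $Ce^{-ct^2}$. Taking $t=\log K$ shows that $\limsup K^{-1}\|H[x]\|_p^p\le C\varepsilon^2$ a.s.

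For the large entries, let $\mathcal I=\{(i,j):\xi_{ij}\ne0\}$. Let $A$ and $E$ be the matrices with columns $R_je_i$ and $e_j$, respectively, indexed by $(i,j)\in\mathcal I$. Then
$$H[\xi]=K^{-1/2}A\operatorname{diag}(\xi_{ij})E^*.$$
Both $AA^*$ and $EE^*$ are sums of independent positive semidefinite matrices of norm at most a constant $b$. Their means have norm at most
$$u_K=CK\,\mathbb P(|\zeta|>\sqrt K)=O(K^{1-\gamma/2})=O(K^{-1/3}).$$
For large $K$, the matrix Chernoff inequality [21] bounds the probability that such a sum has norm above $9b$ by its dimension times $(eu_K/(9b))^9$. This is $O(K^{-2})$. Hence, a.s. for all large $K$,
$$K^{-1}\|H[\xi]\|_p^p\le CK^{-n-1}\sum_{i,j\le CK}|\zeta_{ij}|^{2n}.$$
The sum has $O(K^2)$ i.i.d. terms. By (4), they have a finite moment of order $2/(n+1)<1$. The Marcinkiewicz–Zygmund strong law shows that the sum is $o(K^{n+1})$ a.s. This proves (24).

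*Necessity.* We have $\sum_{i,j}\|R_je_i\|^2=NK\overline\mu_1$, and the terms are bounded. Hence, for some $c>0$ and all large $K$, at least $2cK^2$ pairs $(i,j)$ satisfy $\|R_je_i\|\ge c$. Fix an integer $b\ge2$ so large that at least $cK^2$ of these pairs have $j>K/b$.

By assumption, there is a constant $C$ such that, a.s. for all large $K$,
$$\max_j\|h_j\|\le F^{1/p}\le y_K:=(CK)^{1/p}.$$
Consider the events $\{\|h_j\|>y_K\}$ for $K=b,b^2,\dots$ and $K/b<j\le K$. They involve distinct columns of the array and are independent. By the second Borel–Cantelli lemma, their probabilities are summable. Applying fact (a) to each column gives
$$\sum_{K=b,b^2,\dots}K^2\,\mathbb P\big(|w|>3c^{-1}\sqrt K\,y_K\big)<\infty.$$
Since $(\sqrt K\,y_K)^\gamma$ is a constant multiple of $K^2$, this implies $\mathbb E|w|^\gamma<\infty$. ∎

**Proof of Theorem 5.** All constants below are independent of $n$. Let $k=2$ in case (i) and $k=1$ in case (ii). Lemma 1 applies with $\omega\le CN^{2/n}K^{-k}$, and (9) gives $M_n^{1/n}\ge N^{1/n}\overline\mu_1$. In the notation of Lemma 2,
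$$y_G^2=M_n^{2/n}\big(1+O(n^3/K^k)\big).$$
Moreover, $s\le CN^{1/n}/K$. If $c$ is small enough, then $y_G\ge Cn^2s$ throughout the stated ranges, and Lemma 2 gives $y=y_G(1+O(n/K))$. Taking $n$th powers,
$$\mathbb EF=M_n\big(1+O(n^2/K+n^4/K^k)\big).$$
By (19),
$$\frac{\operatorname{Var}F}{\mathbb EF^2}\le\frac{4C_wn^2\nu}{(\mathbb EF)^{1/n}}\le\frac{Cn^2}K .$$
For small $c$, the right side is at most $1/2$, so that $\operatorname{Var}F\le Cn^2M_n^2/K$. This proves (i) and (ii).

For optimality, let $N=K$ and let $w$ be circular Gaussian. Take $R_j=\sqrt{20}\,e_1e_1^*$ for $j\le K/2$, and $R_j=I_N-e_1e_1^*$ otherwise. These systems satisfy the assumptions of (i). We have $B=X\oplus B'$, where
$$X=\frac{20}K\sum_{j\le K/2}|w_{1j}|^2$$
and $B'$ is a white Wishart matrix. In probability, $X\to10$ and $\|B'\|\to(1+2^{-1/2})^2<3$. If $\liminf n/\sqrt K>0$, it follows that $\log F-n\log X\to0$ in probability. The central limit theorem shows that $\sqrt{K/2}\,\log(X/10)$ is asymptotically standard normal. Hence $\log F$ does not concentrate around any deterministic sequence. ∎
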